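\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rd}{\mathrm d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\OX}{\overline X}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ut}{{\underline t}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Gradient flow or fractional flow in CBO]{Gradient flow or fractional flow: a sharp threshold for Consensus-Based Optimization with a small noise floor}
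\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study anisotropic Consensus-Based Optimization (CBO) with a consensus point rescaled by $\kappa$ and an additive noise $\delta$. The swarm starts from one point, the inverse temperature $\alpha$ is fixed, and $\delta$ and $1-\kappa$ are small. For coercive, locally Lipschitz objectives $f$, we identify the motion of the swarm and find a transition governed by the noise $\sigma$ and the drift $\lambda$. If $\sigma^2\le2\lambda$ and $f$ is $C^2$, its center follows a gradient flow. If $\sigma^2>2\lambda$, it follows a nonlocal flow driven by coordinatewise fractional derivatives of $e^{-\alpha f}$. While the center stays in a fixed cube, the error in its velocity is bounded independently of time. This holds for all times at the mean-field level. For the particle system it holds up to time $T$ with high probability, with $1/\delta$ and the number of particles polynomial in the dimension and in $T$. For $\sigma^2>2\lambda$ we deduce convergence to any prescribed neighborhood of the global minimizer, at a large dimension-independent $\alpha$, for objectives that decrease by a definite amount when their worst coordinate is corrected. For $\sigma^2\le2\lambda$ the swarm can be trapped, already on the Rastrigin function.
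\end{abstract}

\maketitle

\section{Introduction}

Many problems in science and engineering ask for the global minimum of a nonconvex function that is accessible only through its values. Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} approaches this task with a swarm of particles. They drift towards a weighted average of their positions, and they diffuse in proportion to their distance from it. In high dimension one lets each coordinate diffuse according to its own distance \cite{CJLZ,FKRa}, which is known as anisotropic noise.

Given $f:\RR^d\to\RR$, the aim is to approximate $x^*\in\argmin f$. We work with the rescaled model of Huang and Kouhkouh \cite{HK,HKself}:
\begin{equation}\label{particle}
\rd X^i_t=-\lambda(X^i_t-\kappa m_t)\,\rd t+\sigma\big(\delta I_d+D(X^i_t-\kappa m_t)\big)\rd B^i_t,\qquad i=1,\dots,N.
\end{equation}
Here $\lambda,\sigma,\alpha>0$, $\kappa\in(0,1]$, the $B^i$ are independent Brownian motions in $\RR^d$, and $D(x)=\mathrm{diag}(|x_1|,\dots,|x_d|)$. The consensus point is
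\[
m_t=\mm_\alpha\Big(\frac1N\sum_{i=1}^N\delta_{X^i_t}\Big),\qquad
\mm_\alpha(\rho)=\frac{\int x\,e^{-\alpha f(x)}\rho(\rd x)}{\int e^{-\alpha f(x)}\rho(\rd x)}.
\]
We call $\delta>0$ the \emph{noise floor}. The original method has $\kappa=1$ and $\delta=0$. The associated McKean--Vlasov equation is
\begin{equation}\label{MV}
\rd\OX_t=-\lambda(\OX_t-\kappa m_t)\,\rd t+\sigma\big(\delta I_d+D(\OX_t-\kappa m_t)\big)\rd B_t,\qquad m_t=\mm_\alpha(\mathrm{Law}(\OX_t)).
\end{equation}

Long-time mean-field estimates are wanted because they should tell us where a finite swarm goes. The estimate of \cite{HK} is proved by making the dynamics contractive, for instance by taking $\lambda>3\sigma^2$ and $\kappa$ small in terms of $\alpha$. The standard convergence theory for anisotropic noise also requires weak noise, namely $\sigma^2<2\lambda$ \cite{CJLZ,FKRa}. Yet the experiment in \cite{HK}, which has $\delta=0$, is run with $\sigma^2=4\lambda$. We show that, when the noise floor is small, the value $\sigma^2=2\lambda$ separates a local method from a nonlocal one.

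\subsection{Related results}
Mean-field limits on bounded time intervals are proved in \cite{FKR,GHV}. Uniform-in-time versions are known for the rescaled model \cite{HK}, for a model with a cut-off \cite{BEZ}, and for the original model with a noise that is exponentially small in $\alpha$ \cite{GHKV}. Huang, Kouhkouh and Sun \cite{HKS} prove global convergence of \eqref{MV} for small $\kappa$, letting $t\to\infty$ and then $\alpha\to\infty$ at fixed $\delta$. For purely additive noise, long-time global convergence is established in \cite{BDP,FHKM}. These arguments use Laplace's principle in all $d$ variables at once, and they do not give particle numbers polynomial in $d$.

Three lines of work are closer to ours.\\
\textbullet\; Riedl, Klock, Geldhauser and Fornasier \cite{RKGF} interpret CBO as a stochastic relaxation of gradient descent. Bianchi, Dragomir and Priser \cite{BDP} reduce a clipped CBO with additive noise of variance of order $1/\alpha$ to a proximal differential equation for the mean.\\
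\textbullet\; Bonandin, Riedl and Veneruso \cite{BRV} treat additively separable objectives and product initial laws whose support contains $x^*$; see also \cite{FR}. They show that $\alpha$ can be chosen according to the size of the blocks. Their passage to particles uses a finite-time mean-field constant that depends on the full objective, and exponentially on $\alpha$ and on the time horizon.\\
\textbullet\; Jumps have been added to CBO to improve exploration \cite{KST,AAFH}, and coordinatewise heavy-tailed mutations are known to help evolution strategies on separable problems \cite{HGAK}. In \eqref{particle} the paths are continuous, and the dynamics itself produces the heavy tails.

\subsection{A key observation}
Put
\[
a:=2\lambda/\sigma^2 .
\]
If the point $\kappa m_t$ is frozen at $z$, the coordinates of $X^i-z$ are independent diffusions with stationary density
\begin{equation}\label{pi}
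\pi_\delta(y)=\frac{\delta^{1+a}}{Z\,(\delta+|y|)^{2+a}}\exp\Big(-\frac{a\delta}{\delta+|y|}\Big),\qquad Z=2\int_0^1u^ae^{-au}\,\rd u .
\end{equation}
Power laws of this kind are classical for multiplicative noise; see \cite{BM}. A typical particle is within $O(\delta)$ of $z$ in each coordinate. These particles sense only $\nabla f(z)$, and they shift the weighted mean by an amount of order $\delta^2$. However, a fraction of order $\delta^{1+a}$ of the particles is at distance of order one from $z$ in a given coordinate, and typically in that coordinate alone. These particles sample $f$ along a whole line, and they shift the weighted mean by an amount of order $\delta^{1+a}$. They prevail exactly when $a<1$.

This suggests that the center of the swarm obeys
\begin{equation}\label{effective}
\dot z=\lambda\big(\kappa\,v_\delta\,F(z)-(1-\kappa)z\big).
\end{equation}
For $\sigma^2>2\lambda$, the speed and the field are
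\begin{equation}\label{nonlocal}
v_\delta=\frac{\delta^{1+a}}Z,\qquad
F_k(z)=e^{\alpha f(z)}\int_0^\infty\frac{e^{-\alpha f(z+ye_k)}-e^{-\alpha f(z-ye_k)}}{y^{1+a}}\,\rd y .
\end{equation}
For $\sigma^2\le2\lambda$, they are
\begin{equation}\label{local}
v_\delta=\int_{-1}^1y^2\pi_\delta(y)\,\rd y,\qquad F(z)=-\alpha\nabla f(z).
\end{equation}
In \eqref{local}, $v_\delta$ has order $\delta^2$ if $a>1$ and $\delta^2\log(1/\delta)$ if $a=1$.

The integral in \eqref{nonlocal} is a fractional derivative of order $a$ of $e^{-\alpha f}$ in the direction $e_k$. Up to a constant, this field is the drift of \c Sim\c sekli's fractional Langevin dynamics \cite{Sim} with stable index $1+a$. That a heavy-tailed equilibrium leads to a fractional limit equation is a known principle in kinetic theory \cite{MMM}. The difficulty here is to justify \eqref{effective} for finitely many interacting particles, in high dimension, and over times of order $1/v_\delta$ and beyond.

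\subsection{Main contribution}
All particles start from one point $x_0$, we fix $\alpha$, and we then take $\delta$ polynomially small in $d$. Lipschitz and growth constants are measured coordinatewise (Assumption \ref{A}).

Theorem \ref{main} justifies \eqref{effective} while $z$ remains in a fixed cube, provided $(1-\kappa)|x_0|_\infty$ is suitably small. It assumes neither separability nor convexity. The error is $o(v_\delta)$, with a bound independent of time and dimension. The result holds for all times for \eqref{MV}. For \eqref{particle} and its Euler scheme with a polynomially small step, it holds up to time $T$ with high probability, once $N$ exceeds a polynomial in $1/\delta$ and $T$. As in \cite{HK}, the proof uses a synchronous coupling. We perform it in a moving frame and in $L^p$ with $p<1+a$, and we control the weights through a Lyapunov function that is a product over coordinates.

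Two thresholds follow. Suppose that $\sigma^2>2\lambda$ and $1-\kappa=O(\delta^{1+a})$, and that $f$ decreases by a definite amount when its worst coordinate is corrected. Then, for a large $\alpha$ independent of $d$, the swarm reaches a prescribed neighborhood of $x^*$ from any $x_0$ in a given cube (Theorem \ref{success}). Neither condition on the parameters can be dropped (Theorem \ref{failure}). If $\sigma^2\le2\lambda$, the swarm can be trapped in a local minimum. If $1-\kappa\gg v_\delta$, a swarm started at the origin stays there.

These results have limits. We do not treat widely spread initial data. The constants deteriorate rapidly with $\alpha$, and hence with the accuracy. The polynomial exponents are large and not optimized. At finite $N$, the time horizon is a power of $N$ rather than infinite. Finally, the negative results concern small $\delta$ at fixed $\alpha$, so they do not conflict with the opposite order of limits in \cite{HKS}.

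\section{Long-time estimate for the effective dynamics}

Fix $R\ge1$, and put $Q=[-R,R]^d$ and
\[
S(y)=\sum_{k=1}^d\min\{1,|y_k|\}.
\]
The function $S$ is subadditive, and $S(\theta y)\le S(y)\le|y|_1$ for $\theta\in[0,1]$.

\begin{assum}\label{A}
There are $L,\mu,M>0$ and $s\ge0$ with the following properties.
\begin{enumerate}
\item $|f(x)-f(y)|\le L(1+|x|_\infty+|y|_\infty)^s|x-y|_1$ for all $x,y\in\RR^d$.
\item $f(z+y)-f(z)\ge\mu|y|_\infty-MS(y)$ for all $z\in Q$ and $y\in\RR^d$.
\item If $a\ge1$, then $f\in C^2$ and $|\partial_j\partial_kf(x)|\le L(1+|x|_\infty)^s$ for all $j,k,x$.
\end{enumerate}
\end{assum}

Condition (2) is a confinement condition and does not restrict the landscape inside $Q$. Indeed, let $f_0$ be Lipschitz on $Q$ for $|\cdot|_1$, and let $P$ be the projection onto $Q$. Then $f_0(Px)+|x-Px|_1$ satisfies (1) and (2), with constants depending only on $R$ and the Lipschitz constant.

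Unless stated otherwise, positive constants $c,C,K,\delta_0$ depend only on $\lambda,\sigma,\alpha,R$ and the constants in Assumption \ref{A}. They never depend on $d,\delta,\kappa,N$, the time step or the time. We set
\[
b=\min\{a,1\},\qquad p=1+\tfrac34b,\qquad p'=\frac p{p-1},\qquad
n=\begin{cases}\frac{200}{a(1-a)}&\text{if }a<1,\\[2pt] 200&\text{if }a\ge1.\end{cases}
\]
For a family $(U^i)_{i\le N}$ we write $\la\varphi(U)\ra=\frac1N\sum_i\varphi(U^i)$.

We treat \eqref{particle} and its Euler scheme together. For a step $h>0$ let $\ut=h\lfloor t/h\rfloor$, and for $h=0$ let $\ut=t$. Consider
\begin{equation}\label{scheme}
\rd X^i_t=-\lambda(X^i_\ut-\kappa m_\ut)\,\rd t+\sigma\big(\delta I_d+D(X^i_\ut-\kappa m_\ut)\big)\rd B^i_t,\qquad X^i_0=x_0 .
\end{equation}
For $h=0$ the coefficients are locally Lipschitz with linear growth, so there is a unique global strong solution. The \emph{center} $z_t$ is defined by
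\begin{equation}\label{center}
\dot z_t=\lambda r_t,\qquad r_t:=\kappa m_\ut-z_\ut,\qquad z_0=x_0,
\end{equation}
where $\dot z$ is the right derivative. Throughout, we work in the regime
\begin{equation}\label{regime}
0<\delta\le\delta_0\,d^{-n},\qquad N\ge\delta^{-n},\qquad 0\le h\le N^{-6}.
\end{equation}
We decrease $\delta_0$ finitely many times. In particular, for each constant $C$ that occurs below, we may assume that
\begin{equation}\label{absorb}
Cd^3\le\delta^{-b/8},\qquad\text{and}\qquad d\le\delta^{-(1-a)/2}\ \text{ if }a<1 .
\end{equation}

We begin with estimates on the weights. For $z\in Q$ and $y\in\RR^d$, define
\[
w_z(y)=e^{-\alpha(f(z+y)-f(z))},\qquad \Psi_k(z,y)=y_kw_z(y),\qquad\Phi_k(z,y)=\Psi_k(z,y)-y_k .
\]
By $\Lip$ we mean the local Lipschitz constant at the point $(z,y)$, for the $\ell^1$ norm.

\begin{lemma}\label{weights}
Let Assumption \ref{A} hold. Put $K=1+\alpha M$ and $\Gamma(y)=|y|_1^p\,e^{p'(K+1)S(y)}$. Then
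\begin{equation}\label{w1}
w_z(y)+|\Psi_k(z,y)|+\Lip w+\Lip\Psi_k\le Ce^{KS(y)}.
\end{equation}
If $a\ge1$, the same bound holds for each second derivative of $w_z$. Moreover, for all $y,u\in\RR^d$,
\begin{gather}
|w_z(y)-1|\le C\,\Gamma(y)^{1/p},\qquad|\Phi_k(z,y)|\le C\,\Gamma(y),\label{w2}\\
|\Phi_k(z,y+u)-\Phi_k(z,y)|\le C\big(\Gamma(u)^{1/p}\Gamma(y)^{1/p'}+\Gamma(u)\big).\label{w3}
\end{gather}
\end{lemma}

\begin{proof}
Condition (2) gives $w_z(y)\le e^{KS(y)-\alpha\mu|y|_\infty}$. Condition (1) gives $\Lip w\le C(1+|y|_\infty)^sw_z(y)$. Under (3), the second derivatives are at most $C(1+|y|_\infty)^{2s}w_z(y)$. The factor $e^{-\alpha\mu|y|_\infty}$ absorbs all powers of $|y|_\infty$, which proves the first two assertions.

Put $H(y)=S(y)e^{KS(y)}$. Since $|y_k|\le S(y)(1+|y|_\infty)$, the same argument gives $|y_k|\Lip w\le CH(y)$. If $S(y)<1$, then $|y|_1=S(y)$, and integration along the segment from $0$ to $y$ gives $|w_z(y)-1|\le CH(y)$. If $S(y)\ge1$, this bound follows from \eqref{w1}. Hence
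\[
|\Phi_k(z,y)|\le C|y|_1H(y),\qquad\Lip\Phi_k\le CH(y).
\]
Because $p<2<p'$ and $S^{2-p}\le e^S$, we have
\begin{equation}\label{HGamma}
H(y)\le|y|_1e^{(K+1)S(y)}\le\Gamma(y)^{1/p},\qquad H(y)\le\Gamma(y)^{1/p'}.
\end{equation}
This proves \eqref{w2}. Finally, let $\theta\in[0,1]$. Subadditivity of $S$ and the inequality $e^{KS}\le1+KH$ give
\[
H(y+\theta u)\le H(y)e^{KS(u)}+H(u)e^{KS(y)}\le CH(y)e^{(K+1)S(u)}+H(u).
\]
Multiplying by $|u|_1$ and using \eqref{HGamma} yields \eqref{w3}.
\end{proof}

The next lemma is our moment estimate. It requires no independence between the particles.

\begin{lemma}\label{moments}
Assume \eqref{regime}, and let $\ell\in[\delta^2,\delta]$ and $T\ge1$. Let the processes $U^i$ start from $0$ and satisfy
\[
\rd U^i_k=(-\lambda U^i_k+\beta^i_k)\,\rd t+\sigma g^i_k\,\rd B^i_k,\qquad|\beta^i_k|\le\lambda\delta^4,\qquad|g^i_k|\le|U^i_k|+3\ell,
\]
with progressively measurable coefficients. Then, outside an event of probability at most $CT\delta^{-9}N^{-b/10}$,
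\[
\sup_{t\le T}\la\Gamma(U_t)\ra\le Cd^3\ell^p,\qquad\sup_{t\le T}|\la U_t\ra|_\infty\le3\delta^4 .
\]
Moreover, for all $t\ge0$ we have $\EE\,\Gamma(U^i_t)\le Cd^3\ell^p$, and $\EE U^i_t=0$ if $\beta=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a product Lyapunov function.}
Put $q=1+b/10$ and $\bar q=1+b/8$, so that $p\bar q<1+a$. Let $\phi(u)=(1+u^2)^{p/2}$, which is convex, and define
\[
\mathcal A(u)=-\lambda u\phi'(u)+\lambda|\phi'(u)|+\frac{\sigma^2}2(|u|+3)^2\Big(\phi''(u)+(\bar q-1)\frac{\phi'(u)^2}{\phi(u)}\Big).
\]
As $|u|\to\infty$, the ratio $\mathcal A/\phi$ tends to $-\frac12p\sigma^2(1+a-p\bar q)<0$. Hence $\mathcal A\le-c_1\phi+C_1$ for some $0<c_1\le C_1$. Set
\[
\theta=\frac{c_1}{2C_1d},\qquad\phi_k=\phi(U^i_k/\ell),\qquad V^i=\prod_{k=1}^d(1+\theta\phi_k).
\]
Then $V^i_0\le e^{1/2}<2$. We drop the index $i$ when possible.

Let $\chi\in[1,\bar q]$. By It\^o's formula and $\theta/(1+\theta\phi)\le1/\phi$, the drift of $(1+\theta\phi_k)^\chi$ is at most
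\[
\chi(1+\theta\phi_k)^\chi\,\frac{\theta\,\mathcal A(U_k/\ell)}{1+\theta\phi_k}.
\]
Different coordinates are driven by independent Brownian motions, so the product has no cross-variation terms. Also $\sum_k\frac{\theta\phi_k}{1+\theta\phi_k}\ge1-V^{-1}$. Therefore the drift of $V^\chi$ is at most
\begin{equation}\label{drift}
\chi V^\chi\big(-c_1(1-V^{-1})+C_1d\theta\big)=\chi c_1\big(V^{\chi-1}-\tfrac12V^\chi\big).
\end{equation}
By localization and Fatou's lemma, $\EE V_t\le2$ and $\EE V_t^{\bar q}\le C$ for all $t$. The drift of $V^{\bar q}$ is also bounded above by a constant $C$. Thus $V_t^{\bar q}+C(j+1-t)$ is a nonnegative supermartingale on each interval $[j,j+1]$, and the maximal inequality gives $\PP(\sup_{[j,j+1]}V>x)\le Cx^{-\bar q}$. Since $q<\bar q$,
\begin{equation}\label{supV}
\EE\sup_{t\in[j,j+1]}V_t^q\le C\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Step 2: empirical averages.}
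Let $\mathcal M^1,\dots,\mathcal M^N$ be orthogonal continuous local martingales that start from $0$ and satisfy $\rd[\mathcal M^i]\le A\,(V^i)^2\rd t$. We use the Burkholder--Davis--Gundy inequality, the subadditivity of $x\mapsto x^{q/2}$ and \eqref{supV} to obtain
\begin{equation}\label{BDG}
\EE\sup_{t\le T}|\la\mathcal M_t\ra|^q\le\frac C{N^q}\sum_{i=1}^N\sum_{0\le j<T}\EE\big([\mathcal M^i]_{j+1}-[\mathcal M^i]_j\big)^{q/2}\le CA^{q/2}\,T\,N^{-b/10}.
\end{equation}
Since $|\phi'(u)|(|u|+3)\le C\phi(u)$, this applies to the martingale parts of the $V^i$ with $A=Cd$. By \eqref{drift} with $\chi=1$, variation of constants and integration by parts,
\[
\la V_t\ra\le2+2\sup_{t'\le t}|\la\mathcal M_{t'}\ra|.
\]
So $\sup_{t\le T}\la V_t\ra\le4$ outside an event of probability at most $CdTN^{-b/10}$.

Next, $|g^i_k|\le C\ell\phi_k\le Cd\ell V^i\le CV^i$. Hence \eqref{BDG} applies with $A=C$ to the martingale parts of the $U^i_k$, for each fixed $k$. For these martingales, variation of constants gives $|\la U_{k,t}\ra|\le\delta^4+2\sup_{t'\le t}|\la\mathcal M_{t'}\ra|$. Markov's inequality at level $\delta^4$ and a union bound over $k$ give the claim on $\la U\ra$. The same estimate shows that these are true martingales, so $\EE U^i_t=0$ if $\beta=0$.

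\emph{Step 3: comparison of $\Gamma$ with $V$.}
Put $K_1=e^{p'(K+1)}$. For $x\ge0$ we have $x\le d^{-1}+d^{p-1}x^p$. Hence
\[
e^{p'(K+1)\min\{1,|U_k|\}}\le1+K_1|U_k|\le e^{1/d}\big(1+d^{p-1}K_1^p|U_k|^p\big)\le e^{1/d}(1+\theta\phi_k).
\]
The last inequality holds because $(K_1d\ell)^p\le d\theta$ by \eqref{absorb}. We use this bound for $k\ne j$, and the bound $K_1$ for $k=j$. This gives
\[
|U_j|^pe^{p'(K+1)S(U)}\le C\ell^p\phi_j\prod_{k\ne j}(1+\theta\phi_k)\le Cd\,\ell^pV .
\]
Since $|U|_1^p\le d^{p-1}\sum_j|U_j|^p$, we get $\Gamma(U)\le Cd^3\ell^pV$. The bounds on $\la V\ra$ and $\EE V$ complete the proof.
\end{proof}

We shall compare the swarm with independent reference particles $\xi^i$, defined by
\begin{equation}\label{xi}
\rd\xi^i_k=-\lambda\xi^i_k\,\rd t+\sigma(1+|\xi^i_k|)\,\rd B^i_k,\qquad\xi^i_0=0 .
\end{equation}
The density $\pi_1$ in \eqref{pi} is the normalized speed density of this scalar diffusion, so it is stationary. It is even and has finite moments of all orders below $1+a$. Let $W$ have law $\pi_\delta^{\otimes d}$, and put
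\[
G_k(z)=\EE\,\Psi_k(z,W).
\]

We use the following maximal inequality \cite[Theorem 2.14.2]{VW}. Let $\mathcal F$ be a class of measurable functions with envelope $\bar\varphi$, and let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L^2$ size $\epsilon$ that cover it. For $N$ i.i.d. samples and a universal constant $C$,
\begin{equation}\label{bracket}
\EE\sup_{\varphi\in\mathcal F}|\la\varphi\ra-\EE\varphi|\le\frac C{\sqrt N}\int_0^{\|\bar\varphi\|_{L^2}}\sqrt{1+\log N_{[\,]}(\epsilon)}\,\rd\epsilon .
\end{equation}

\begin{lemma}\label{reference}
Let Assumption \ref{A} and \eqref{regime} hold. Then $G_k$ is $C$-Lipschitz on $Q$ for $|\cdot|_1$, and
\begin{equation}\label{relax}
|\EE\Psi_k(z,\delta\xi^1_t)-G_k(z)|\le Cd\,\delta\,e^{-\lambda t}\qquad(z\in Q,\ t\ge0).
\end{equation}
Moreover, for $T\ge1$, outside an event of probability at most $CT\delta^{-5}N^{-1/2}$,
\begin{equation}\label{LLN}
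\max_k\ \sup_{z\in Q}\ \sup_{t\le T}\big|\la\Psi_k(z,\delta\xi_t)\ra-\EE\Psi_k(z,\delta\xi^1_t)\big|\le\delta^4 .
\end{equation}
\end{lemma}

\begin{proof}
We shall repeatedly use the following fact. If $y_1,\dots,y_d$ are independent and $\EE|y_j|\le C\delta$, then
\begin{equation}\label{indep}
\EE\,e^{2KS(y)}\le(1+C\delta)^d\le C,\qquad\EE\big[|y|_1e^{2KS(y)}\big]\le Cd\,\delta .
\end{equation}
Together with \eqref{w1}, it gives the Lipschitz bound for $G_k$.

Write $\xi=\xi^1$. Let $\tilde\xi$ be a stationary solution of the equation in \eqref{xi}, with independent coordinates and the same Brownian motion. The difference $J=\xi_j-\tilde\xi_j$ solves $\rd J=-\lambda J\,\rd t+\sigma\theta_tJ\,\rd B_j$ with $|\theta_t|\le1$. Hence $\EE|J_t|=e^{-\lambda t}\EE|J_0|$, and in particular $\sup_t\EE|\xi_{j,t}|\le C$. By \eqref{w1},
\[
|\Psi_k(z,\delta\xi_t)-\Psi_k(z,\delta\tilde\xi_t)|\le C\delta\sum_j|\xi_{j,t}-\tilde\xi_{j,t}|\prod_{l\ne j}e^{K\min\{1,\delta|\xi_{l,t}|\}+K\min\{1,\delta|\tilde\xi_{l,t}|\}}.
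\]
The coordinates are independent, so \eqref{relax} follows.

The coefficients in \eqref{xi} are Lipschitz. The usual second-moment estimates, applied conditionally on $\xi_t$, therefore give
\begin{equation}\label{osc}
\EE\sup_{t\le t'\le t+\varrho}|\xi_{j,t'}-\xi_{j,t}|\le C\sqrt\varrho\qquad(t\ge0,\ \varrho\le1).
\end{equation}
Fix $k$ and a unit time interval $I$. Consider the functions $\xi\mapsto\Psi_k(z,\delta\xi_t)$ of the path, indexed by $(z,t)\in Q\times I$. An envelope is $Ce^{KS(y)}$ with $y_j=\delta\sup_I|\xi_j|$. Its $L^2$ norm is at most $C$, by \eqref{indep} and \eqref{osc}.

Divide $Q\times I$ into cells of side at most $\varrho$. On each cell, take the infimum and the supremum of these functions as a bracket. By \eqref{w1}, $\Psi_k$ and its Lipschitz constant are at most $Ce^{Kd}$. Using \eqref{osc} and $\min\{1,x\}^2\le x$, each bracket has $L^2$ size at most $Ce^{Kd}d^{1/2}\varrho^{1/4}$. Therefore $\log N_{[\,]}(\epsilon)\le Cd(d+\log_+(1/\epsilon))$, and the right side of \eqref{bracket} is at most $Cd/\sqrt N$. Summing over $k$ and over $\lceil T\rceil$ intervals, we obtain \eqref{LLN} from Markov's inequality and \eqref{absorb}.
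\end{proof}

The threshold $\sigma^2=2\lambda$ appears in the expansion of $G$. Put $\vartheta_\delta=\delta^{1/n}$ if $a<1$, and $\vartheta_\delta=1/\log(1/\delta)$ if $a\ge1$.

\begin{lemma}\label{field}
Let Assumption \ref{A} and \eqref{regime} hold, and let $v_\delta,F$ be given by \eqref{nonlocal} if $a<1$ and by \eqref{local} if $a\ge1$. Then $v_\delta\ge c\,\delta^{1+b}$, and for $z\in Q$,
\[
|F(z)|_\infty\le C,\qquad|G(z)-v_\delta F(z)|_\infty\le Cv_\delta\vartheta_\delta .
\]
\end{lemma}

\begin{proof}
Fix $z$ and $k$. Put $\omega(y)=w_z(ye_k)$ for $y\in\RR$, and $W^\perp=W-W_ke_k$. Since $\pi_\delta$ is even,
\[
G_k(z)=I_1+I_2,
\]
where
\[
I_1=\int_0^\infty y\big(\omega(y)-\omega(-y)\big)\pi_\delta(y)\,\rd y,\qquad I_2=\EE\big[W_k\big(w_z(W)-w_z(W_ke_k)\big)\big].
\]
By \eqref{w1}, $|\omega(y)-\omega(-y)|\le C\min\{y,1\}$ for $y>0$. This gives the bound on $F$ when $a<1$. When $a\ge1$, that bound follows from condition (1). The lower bound on $v_\delta$ follows from \eqref{pi}.

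\emph{The case $a<1$.} By \eqref{w1}, $|w_z(W)-w_z(W_ke_k)|\le C|W^\perp|_1e^{KS(W^\perp)}$. Independence and \eqref{indep} give $|I_2|\le Cd\delta^2$. With $u=\delta/(\delta+y)$ and $y>0$, we have
\[
\pi_\delta(y)=v_\delta\,y^{-2-a}(1-u)^{2+a}e^{-au},\qquad0\le1-(1-u)^{2+a}e^{-au}\le C\min\{1,\delta/y\}.
\]
Therefore
\[
|I_1-v_\delta F_k(z)|\le C\delta^{1+a}\int_0^\infty y^{-a}\min\{1,\delta/y\}\,\rd y\le C\delta^2 .
\]
By \eqref{absorb}, $d\delta^2\le\delta^{1+a}\delta^{(1-a)/2}\le Cv_\delta\vartheta_\delta$.

\emph{The case $a\ge1$.} The variable $W_k$ is centered and independent of $W^\perp$. Hence $I_2=\EE[W_k\mathcal D]$, where
\[
\mathcal D=w_z(W)-w_z(W_ke_k)-w_z(W^\perp)+w_z(0).
\]
We use the bound on the second derivatives if $|W_k|\le1$, and \eqref{w1} otherwise. This gives
\[
|\mathcal D|\le C\min\{1,|W_k|\}\,|W^\perp|_1\,e^{KS(W^\perp)}.
\]
Thus $|I_2|\le Cd\delta\,\EE|W_k|^p\le Cd\,\delta^{11/4}\le Cv_\delta\vartheta_\delta$. For $0<y\le1$, Taylor's formula gives $|\omega(y)-\omega(-y)+2\alpha\partial_kf(z)y|\le Cy^2$. Consequently
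\[
|I_1+\alpha\partial_kf(z)\,v_\delta|\le C\int_0^\infty\min\{y^3,y\}\,\pi_\delta(y)\,\rd y .
\]
If $a=1$, the integral is at most $C\delta^2$ because $\pi_\delta(y)\le C\delta^2y^{-3}$, while $v_\delta\ge c\delta^2\log(1/\delta)$. If $a>1$, it is at most $\EE|W_k|^{2+\theta}\le C\delta^{2+\theta}$ with $\theta=\min\{1,(a-1)/2\}$. Both bounds are at most $Cv_\delta\vartheta_\delta$.
\end{proof}

We can now state the main result. Put
\[
\tau_Q=\inf\{t\ge0:|z_t|_\infty\ge R\},\qquad t_\delta=1+3\lambda^{-1}\log(1/\delta).
\]

\begin{theorem}\label{main}
Let $\lambda,\sigma,\alpha>0$ and let Assumption \ref{A} hold. There are $\delta_0,C>0$, independent of the dimension, with the following property. Assume \eqref{regime}, $\kappa\in(0,1]$, $|x_0|_\infty<R$ and $(1-\kappa)|x_0|_\infty\le\delta^p$. For every $T\ge1$, with probability at least $1-TN^{-1/n}$, the solution of \eqref{scheme} satisfies, for all $t\le T\wedge\tau_Q$,
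\begin{gather}
|m_t-z_t|_\infty\le\delta,\qquad|\la X_t\ra-z_t|_\infty\le\delta,\qquad|\dot z_t|_\infty\le\lambda\delta,\label{close}\\
\frac1N\sum_{i=1}^N|X^i_t-z_t-\delta\xi^i_t|_1\le\delta^{1+b/2}.\label{chaos}
\end{gather}
On the same event, for all $t\in[t_\delta,T\wedge\tau_Q]$,
\begin{equation}\label{ode}
\big|\dot z_t-\lambda\big(\kappa v_\delta F(z_t)-(1-\kappa)z_t\big)\big|_\infty\le C\,v_\delta\,\vartheta_\delta .
\end{equation}
For every solution of \eqref{MV} with $\OX_0=x_0$, the same estimates hold deterministically with $T=\infty$, with expectations in place of empirical averages. In that case the conditions on $N$ and $h$ are void.
\end{theorem}

\begin{remark}
None of the error bounds depends on $T$, which enters only through the failure probability. Estimate \eqref{chaos} is a form of propagation of chaos: relative to their center, the particles are independent up to an error smaller than their spread $\delta$.
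\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\eta=\delta^{1+5b/8}$ and
\[
Y^i_t=X^i_t-z_t,\qquad\zeta^i_t=Y^i_\ut-Y^i_t,\qquad\Delta^i_t=Y^i_t-\delta\xi^i_t .
\]
By \eqref{scheme} and \eqref{center},
\begin{align}
\rd Y^i_k&=-\lambda(Y^i_k+\zeta^i_k)\,\rd t+\sigma\big(\delta+|Y^i_k+\zeta^i_k-r_k|\big)\rd B^i_k,\label{Yeq}\\
\rd\Delta^i_k&=-\lambda(\Delta^i_k+\zeta^i_k)\,\rd t+\sigma\big(|Y^i_k+\zeta^i_k-r_k|-\delta|\xi^i_k|\big)\rd B^i_k .\label{Deq}
\end{align}
In this frame the consensus point enters only through the diffusion coefficient. We also have
\begin{equation}\label{mz}
(m_t-z_t)_k\,\la w_{z_t}(Y_t)\ra=\la Y_{k,t}\ra+\la\Phi_k(z_t,Y_t)\ra .
\end{equation}

\emph{Step 1: the good event.}
Let $\tau$ be the first time at which
\[
|z_t|_\infty\ge R,\quad\text{or}\quad|m_t-z_t|_\infty\ge\eta/2,\quad\text{or}\quad\max_i|\zeta^i_t|_\infty\ge\delta^4 .
\]
The process $u_t=(1-\kappa)z_t$ solves $\dot u_t=\lambda(1-\kappa)\big(\kappa(m_\ut-z_\ut)-u_\ut\big)$, and $|u_0|_\infty\le\delta^p\le\eta/2$. Hence $|u_t|_\infty\le\eta/2$ for $t\le\tau$. For $h=0$ this follows by variation of constants. For $h>0$ it holds because $\lambda h\le1$, so that $u_t$ is a convex combination of $u_\ut$ and $\kappa(m_\ut-z_\ut)$. Since $r_t=\kappa(m_\ut-z_\ut)-u_\ut$, we obtain
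\begin{equation}\label{rbound}
|r_t|_\infty\le\eta\qquad(t\le\tau).
\end{equation}

Before $\tau$, equation \eqref{Yeq} therefore satisfies the hypotheses of Lemma \ref{moments} with $\ell=\delta$. By the triangle inequality, \eqref{Deq} satisfies them with $\ell=\eta$. After $\tau$ we continue both processes with $\beta=g=0$, so that the lemma applies. It also applies to $\delta\xi$, with $\ell=\delta$. Outside the three exceptional events we have, for $t\le T\wedge\tau$,
\begin{equation}\label{good}
\begin{gathered}
\la\Gamma(Y_t)\ra+\la\Gamma(\delta\xi_t)\ra\le Cd^3\delta^p,\qquad\la\Gamma(\Delta_t)\ra\le Cd^3\eta^p,\\
|\la Y_t\ra|_\infty+|\la\delta\xi_t\ra|_\infty\le6\delta^4 .
\end{gathered}
\end{equation}
We also discard the event on which \eqref{LLN} fails. If $h>0$, we further discard the event on which $|B^i_t-B^i_\ut|_\infty>h^{1/3}$ for some $i$ and some $t\le T$. By the reflection principle, its probability is at most
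\[
4Nd(T/h+1)\exp(-h^{-1/3}/2)\le CTd/N .
\]
The total discarded probability is at most $CT\delta^{-9}N^{-b/10}$. Since $N^{b/20}\ge\delta^{-10}$, this is at most $TN^{-1/n}$. From now on we work on the remaining event.

\emph{Step 2: the swarm stays concentrated.}
Let $t\le T\wedge\tau$. By \eqref{w2}, \eqref{good} and Jensen's inequality,
\begin{equation}\label{denominator}
|\la w_{z_t}(Y_t)\ra-1|\le Cd^3\delta\le\tfrac12 .
\end{equation}
Then \eqref{mz}, \eqref{w2} and \eqref{absorb} give
\[
|m_t-z_t|_\infty\le Cd^3\delta^p\le\eta/4 .
\]
If $h=0$, then $\zeta=0$. If $h>0$, then $|Y^i_\ut|_1^p\le N\la\Gamma(Y_\ut)\ra\le N$. One step of the scheme, together with \eqref{rbound}, gives $|\zeta^i_t|_\infty\le CNh^{1/3}\le C/N<\delta^4$.

The three quantities that define $\tau$ are right-continuous. Hence, if $\tau\le T$, one of the three conditions holds at time $\tau$, and it can only be the first. So $T\wedge\tau=T\wedge\tau_Q$. This proves \eqref{close}. Moreover $\la|\Delta_t|_1\ra\le\la\Gamma(\Delta_t)\ra^{1/p}\le Cd^3\eta\le\delta^{1+b/2}$, which is \eqref{chaos}.

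\emph{Step 3: the velocity.}
Let $t\le T\wedge\tau_Q$. By \eqref{w3}, H\"older's inequality and \eqref{good},
\[
\big|\la\Phi_k(z_t,Y_t)\ra-\la\Phi_k(z_t,\delta\xi_t)\ra\big|\le Cd^3\big(\eta\,\delta^{p-1}+\eta^p\big)\le Cd^3\delta^{1+11b/8}\le\delta^{1+5b/4}.
\]
By \eqref{denominator}, replacing $\la w_{z_t}(Y_t)\ra$ with $1$ in \eqref{mz} costs at most $Cd^3\delta\eta\le\delta^{1+5b/4}$. Finally, \eqref{good}, \eqref{LLN} and \eqref{relax} show that, for $t\ge t_\delta-1$,
\[
|\la Y_{k,t}\ra|+\big|\la\Phi_k(z_t,\delta\xi_t)\ra-G_k(z_t)\big|\le Cd\,\delta^4 .
\]
Here we may evaluate \eqref{LLN} at the random point $z_t$, because it is uniform in $z$. Altogether,
\[
|m_t-z_t-G(z_t)|_\infty\le C\delta^{1+5b/4}\qquad(t_\delta-1\le t\le T\wedge\tau_Q).
\]
For $t\ge t_\delta$ we apply this at time $\ut$ and insert it in \eqref{center}. Since $|z_t-z_\ut|_\infty\le\lambda h\delta$ and $G$ is Lipschitz,
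\[
\big|\dot z_t-\lambda\big(\kappa G(z_t)-(1-\kappa)z_t\big)\big|_\infty\le C\delta^{1+5b/4}+Cdh\le Cv_\delta\vartheta_\delta .
\]
Lemma \ref{field} now gives \eqref{ode}.

\emph{Step 4: the mean-field equation.}
By condition (2), $e^{-\alpha f(x)}$ and $xe^{-\alpha f(x)}$ are bounded and continuous. Hence $m_t$ is continuous along any solution of \eqref{MV}. Take $h=0$ and read $\la\cdot\ra$ as an expectation. Then $z$ and $\tau$ are deterministic and $\zeta=0$. The last assertion of Lemma \ref{moments} gives \eqref{good} for all $t\le\tau$, and \eqref{LLN} is trivial. Steps 2 and 3 apply unchanged, for every $T$.
\end{proof}

\section{Global convergence and its failure}

We first show what the field \eqref{nonlocal} does for a general objective. At large $\alpha$, each component points to the side of its coordinate line that contains clearly better values, whatever barriers lie in between.

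\begin{lemma}\label{line}
Let $a<1$ and $\psi>0$, and let Assumption \ref{A} hold. There are $c,\alpha_1>0$, depending only on $a,\psi,R,L,s$, with the following property. Suppose that $z\in Q$, $\varsigma\in\{-1,1\}$ and $\varrho\in(0,2R]$ satisfy
\[
f(z-\varsigma\varrho e_k)\le f(z+\varsigma ye_k)-\psi\qquad\text{for all }y\ge0 .
\]
Then $\varsigma F_k(z)\le-c\,\alpha^{-1}e^{\alpha\psi}$ for all $\alpha\ge\alpha_1$.
\end{lemma}

\begin{proof}
By symmetry, take $\varsigma=1$. In this proof the constants do not depend on $\alpha$. Let $\Lambda=L(6R+3)^s$, which is an $\ell^1$-Lipschitz constant of $f$ on $[-3R-1,3R+1]^d$. The hypothesis at $y=0$ gives $\varrho\ge\psi/\Lambda$. Assume $\alpha\ge\max\{1,\Lambda/\psi\}$, so that $\varrho\ge1/\alpha$. Put $\omega(y)=w_z(ye_k)$ and $E=\omega(-\varrho)\ge e^{\alpha\psi}$. Then
\[
\begin{aligned}
|\omega(y)-\omega(-y)|&\le2\alpha\Lambda e^\Lambda y&&\text{for }0\le y\le1/\alpha,\\
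\omega(y)&\le Ee^{-\alpha\psi}&&\text{for }y\ge0,\\
\omega(-y)&\ge Ee^{-\Lambda}&&\text{for }\varrho\le y\le\varrho+1/\alpha .
\end{aligned}
\]
Splitting the integral in \eqref{nonlocal} at $1/\alpha$ gives
\[
F_k(z)\le\frac{2\Lambda e^\Lambda}{1-a}\,\alpha^a+\frac{\alpha^a}a\,Ee^{-\alpha\psi}-\frac{Ee^{-\Lambda}}{\alpha(2R+1)^{1+a}}\le-E\Big(\frac{2c}\alpha-C\alpha^ae^{-\alpha\psi}\Big).
\]
For large $\alpha$ the last bracket is at least $c/\alpha$.
\end{proof}

For $x\in\RR^d$, let $x^{[k]}$ be the point obtained by replacing $x_k$ with $x^*_k$.

\begin{assum}\label{B}
Assumption \ref{A}(1) holds, and there are $x^*\in\RR^d$, $\mu>0$ and $\nu\ge1$ such that
\[
f(x)-f(x^{[k]})\ge\mu\min\{\varrho,\varrho^\nu\}\qquad\text{whenever}\qquad\varrho:=|x_k-x^*_k|=|x-x^*|_\infty .
\]
\end{assum}

Correcting the coordinates one after the other shows that $x^*$ is the unique global minimizer. The condition concerns only the worst coordinate, and it allows exponentially many local minima.

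For example, let $g_k(x_k^*)=0$ and $g_k(u)\ge\mu|u-x^*_k|^2$, with a common polynomial bound on the local Lipschitz constants. Then $f(x)=\varphi(g_1(x_1),\dots,g_d(x_d))$ satisfies Assumption \ref{B} whenever all partial derivatives of $\varphi$ lie between $1$ and a fixed constant. This includes separable sums and strongly coupled functions such as $\sum_kg_k+A\sum_{k<d}\max\{g_k,g_{k+1}\}$ for any $A\ge0$. One may also add any $f_1\in C^2$ with $\nabla f_1(x^*)=0$ and $\sum_j|\partial_j\partial_kf_1|\le\mu/2$ for all $k$.

\begin{theorem}\label{success}
Let $\sigma^2>2\lambda$, let Assumption \ref{B} hold, and suppose that $|x^*|_\infty\le R_0$. Fix $\varepsilon\in(0,1)$ and $\gamma\ge0$. There is $\alpha_0$, and for each $\alpha\ge\alpha_0$ there is $\delta_0>0$, both independent of $d$, with the following property. Assume \eqref{regime}, $0\le1-\kappa\le\gamma v_\delta$ and $|x_0|_\infty\le R_0$, and put
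\[
T_\delta=t_\delta+\frac{2R_0+1}{\lambda v_\delta}=O\big(\delta^{-1-2\lambda/\sigma^2}\big).
\]
Then, for every $T\ge T_\delta$, with probability at least $1-TN^{-1/n}$,
\[
|m_t-x^*|_\infty\le\varepsilon\quad\text{and}\quad\Big|\frac1{\kappa N}\sum_{i=1}^NX^i_t-x^*\Big|_\infty\le\varepsilon\qquad\text{for all }t\in[T_\delta,T].
\]
For solutions of \eqref{MV} started at $x_0$, the same bounds hold for $m_t$ and $\kappa^{-1}\EE\OX_t$, for all $t\ge T_\delta$.
\end{theorem}

\begin{proof}
Take $R=3R_0+1$. We first check Assumption \ref{A}(2). Let $z\in Q$, $x=z+y$ and $J=\{k:|x_k-x^*_k|>2R+1\}$. Note that $|y_k|>1$ for $k\in J$. Correct the coordinates in $J$ in decreasing order of their errors, and call the result $x'$. Assumption \ref{B} applies at each step, so
\[
f(x)\ge f(x')+\mu\sum_{k\in J}|x_k-x^*_k| .
\]
Comparing coordinates gives
\[
|x'|_\infty\le3R+1,\qquad|x'-z|_1\le(4R+1)S(y),\qquad|y|_1\le\sum_{k\in J}|x_k-x^*_k|+(4R+1)S(y).
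\]
By condition (1), $f(x)\ge f(z)+\mu|y|_1-MS(y)$, with $M$ depending only on $L,s,\mu,R$. For small $\delta_0$ we also have $(1-\kappa)|x_0|_\infty\le\gamma R_0v_\delta\le\delta^p$ and $\kappa\ge1/2$. Thus Theorem \ref{main} applies, and we work on its event.

Let $z\in Q$ satisfy $\varrho:=|z-x^*|_\infty\ge\varepsilon/2$, and choose $k$ and $\varsigma$ with $\varsigma(z_k-x^*_k)=\varrho$. For every $y\ge0$, the index $k$ is still a worst coordinate of $z+\varsigma ye_k$, and correcting it gives the point $z-\varsigma\varrho e_k$. So Lemma \ref{line} applies with $\psi=\mu(\varepsilon/2)^\nu$. Choose $\alpha_0$ such that it gives $\varsigma F_k(z)\le-2(\gamma R+2)$ for all $\alpha\ge\alpha_0$. Then choose $\delta_0$ such that $C\vartheta_\delta\le\lambda$ in \eqref{ode}.

The function $\varrho(t)=|z_t-x^*|_\infty$ is Lipschitz on $[0,T\wedge\tau_Q]$. At almost every $t$ with $\varrho(t)>0$, its derivative equals $\varsigma\dot z_{k,t}$ for a worst coordinate $k$. By \eqref{ode}, for almost every $t\in[t_\delta,T\wedge\tau_Q]$ with $\varrho(t)\ge\varepsilon/2$,
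\[
\dot\varrho(t)\le\lambda v_\delta\big(-(\gamma R+2)+\gamma R+1\big)=-\lambda v_\delta .
\]
Before $t_\delta$, the center moves by at most $\lambda\delta t_\delta\le1/2$. Hence $\varrho(t)\le2R_0+1/2$ throughout. It follows that $|z_t|_\infty<R$, so $\tau_Q>T$, and that $\varrho(t)\le\varepsilon/2$ on $[T_\delta,T]$. The conclusion follows from \eqref{close} and $\kappa^{-1}-1\le2\gamma v_\delta$, after decreasing $\delta_0$. The mean-field case is identical.
\end{proof}

The next theorem shows that both conditions on the parameters are needed in the regime \eqref{regime}, however large $N$ is.

\begin{theorem}\label{failure}
Let $\alpha>0$, and let Assumption \ref{A} and \eqref{regime} hold. Here $\delta_0$ may also depend on the numbers $\varrho,\mu_0,\varepsilon$ below. For every $T\ge1$, each of the following conclusions holds for all $t\le T$ with probability at least $1-TN^{-1/n}$. For \eqref{MV}, each holds for all $t\ge0$.
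\begin{enumerate}
\item Let $\sigma^2\le2\lambda$. Suppose that $|x^\circ|_\infty\le R-2$, $\varrho\in(0,1]$ and $\mu_0>0$ satisfy
\[
\sgn(z_k-x^\circ_k)\,\partial_kf(z)\ge\mu_0\qquad\text{whenever}\qquad|z_k-x^\circ_k|=|z-x^\circ|_\infty=\varrho .
\]
If $|x_0-x^\circ|_\infty\le\varrho/2$ and $0\le1-\kappa\le\frac{\alpha\mu_0}{4R}v_\delta$, then $|m_t-x^\circ|_\infty\le\varrho+\delta$.
\item Let $\sigma,\lambda>0$ be arbitrary and $\varepsilon\in(0,1)$. There is a constant $C$ such that, if $x_0=0$, $\kappa>0$ and $1-\kappa\ge Cv_\delta/\varepsilon$, then $|m_t|_\infty\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $(1-\kappa)|x_0|_\infty\le\delta^p$ for small $\delta_0$. We work on the event of Theorem \ref{main}.

(1) Suppose that $|z_t-x^\circ|_\infty$ first reaches $\varrho$ at a time $t_1\le T$, in coordinate $k$ and with sign $\varsigma$. Then $t_1<\tau_Q$, and $t_1>t_\delta$ because $\lambda\delta t_\delta<\varrho/2$. For small $\delta_0$ we have $\kappa\ge3/4$. By continuity, $\varsigma\partial_kf(z_t)\ge2\mu_0/3$ for $t$ slightly smaller than $t_1$. For these $t$, estimate \eqref{ode} gives
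\[
\varsigma\dot z_{k,t}\le\lambda v_\delta\Big(-\frac{\alpha\mu_0}2+\frac{\alpha\mu_0}4\Big)+Cv_\delta\vartheta_\delta<0 .
\]
This contradicts the definition of $t_1$. The claim follows from \eqref{close}.

(2) By \eqref{ode} and the bound on $F$, we have $|\dot z_t+\lambda(1-\kappa)z_t|_\infty\le\lambda C_2v_\delta$ on $[t_\delta,T\wedge\tau_Q]$, for some constant $C_2$. Therefore
\[
|z_t|_\infty\le\lambda\delta t_\delta+\frac{C_2v_\delta}{1-\kappa}\qquad(t\le T\wedge\tau_Q).
\]
With $C=4C_2$ and $\delta_0$ small, the right side is at most $\varepsilon/2$. Hence $\tau_Q>T$, and \eqref{close} gives the claim.
\end{proof}

\begin{remark}
The transition can be seen on a single example. Consider the Rastrigin function
\[
f(x)=\sum_{k=1}^dg(x_k-x^*_k),\qquad g(u)=u^2+10(1-\cos2\pi u),
\]
with $|x^*|_\infty\le1$. It satisfies Assumption \ref{B} with $\mu=1$ and $\nu=2$. It also satisfies Assumption \ref{A}, by the first paragraph of the proof of Theorem \ref{success}. All constants are independent of $d$. Since $g'(3/4)<-1$ and $g'(5/4)>1$, Theorem \ref{failure}(1) applies with $x^\circ=x^*+(1,\dots,1)$, $\varrho=1/4$, $\mu_0=1$ and $R=4$.

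Take $\kappa=1$ and $x_0=x^\circ$. Fix a large $\alpha$, and then $\delta,N,h$ as in \eqref{regime}. If $\sigma^2>2\lambda$, the consensus point reaches an $\varepsilon$-neighborhood of $x^*$ and stays there. If $\sigma^2\le2\lambda$, each of its coordinates stays at distance at least $1/2$ from the optimal value. These statements hold for all times at the mean-field level, and up to time $T$ with probability at least $1-TN^{-1/n}$ for the particles.
\end{remark}

We end with the scheme covered by Theorem \ref{success}, given as Algorithm \ref{alg}. For a failure probability $\mathsf p\in(0,1)$, take
\[
\delta=\delta_0d^{-n},\qquad T=T_\delta+1,\qquad N=\big\lceil\max\{1/\delta,T/\mathsf p\}^n\big\rceil,\qquad h=N^{-6}.
\]
The number of evaluations of $f$ is then bounded by a polynomial in $d$ and $1/\mathsf p$. Its degree depends only on $2\lambda/\sigma^2$, and its coefficients depend on the accuracy and the other fixed parameters. The scheme uses one scalar weight per particle and performs no explicit line search.

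\begin{algorithm}
\caption{CBO with strong anisotropic noise and a small noise floor}\label{alg}
\KwData{$f$ and $x_0$; $\sigma^2>2\lambda$; $\alpha\ge\alpha_0$; $\delta,N,h,T$ as above; $0\le1-\kappa\le\gamma v_\delta$}
Set $X^i\gets x_0$ for $i=1,\dots,N$\;
\For{$\lfloor T/h\rfloor$ steps}{
$m\gets\sum_iX^ie^{-\alpha f(X^i)}\big/\sum_ie^{-\alpha f(X^i)}$\;
draw independent standard Gaussian vectors $\mathsf g^1,\dots,\mathsf g^N$\;
$X^i\gets X^i-\lambda h(X^i-\kappa m)+\sigma\sqrt h\,\big(\delta I_d+D(X^i-\kappa m)\big)\mathsf g^i$ for all $i$\;
}
\KwResult{$(\kappa N)^{-1}\sum_iX^i$}
\end{algorithm}

\end{document}
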